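# Optimal mixing and an all-orders saddlepoint expansion for the minimum information Markov model with bounded dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

In the minimum information Markov model of Sukeda and Sei, conditioning on the unordered observations eliminates the stationary distribution. What remains is a distribution on $n!$ orderings, which they sample by an exchange algorithm. We analyse this distribution for any fixed order $d$ and any dependence function bounded by a fixed constant $B$, however large. We prove that the exchange algorithm mixes in $\Theta(n\log n)$ proposals. We also prove that the conditional likelihood has a saddlepoint expansion to all orders, with exponentially small error after optimal truncation. The saddlepoint is the minimum information Markov kernel with the empirical marginal. As a consequence, the conditional likelihood can be evaluated deterministically to relative error $\varepsilon$ in a number of real-arithmetic operations polynomial in $n/\varepsilon$. The results hold for every data set in every state space, with constants depending only on $d$ and $B$.

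## 1 Introduction

In time series analysis the temporal dependence is often of interest, while the marginal distribution is a nuisance. Sei [12] constructed finite-state Markov kernels in which the two are specified separately. Sukeda and Sei [14] turned them into a statistical model. Following Sei and Yano [13], they eliminated the marginal by conditioning on the unordered sample, and approximated the resulting likelihood by a Metropolis algorithm that swaps two observations. The computation was slow in their experiments, and they recommended a pseudo likelihood instead. This leaves open whether conditional inference is tractable for long series.

Existing theory covers neighbouring problems. Without dependence, the algorithm is the random transposition shuffle [4, 6]. For binary data it is a Kawasaki dynamics, whose functional inequalities are well understood [3, 9, 16]. For continuous data, however, every observation is a separate species, so the number of conserved quantities grows with the sample size.

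The same feature obstructs the classical saddlepoint approximation [1], because there are as many nuisance parameters as observations. For permanents, a determinantal approximation was proposed by McCullagh [10] and Pal [11]. Duan, Lyu and Powell [5] proved it for continuous costs, and Yi [17] gave deterministic approximation schemes for classes of dense permanents. Our normalizing constant is instead a weighted count of tight Hamilton paths in a $(d+1)$-uniform hypergraph. For $d=1$, Barvinok [2] approximated the analogous cycle count within a factor $n^{O(\log n)}$. Joos and Xie [8] gave lower bounds with precision $e^{o(n)}$ for Dirac hypergraphs, where zero weights are allowed.

In this paper we settle both the sampling problem and the evaluation problem for fixed order and bounded dependence. Theorem 1 gives the full expansion of the conditional likelihood. Theorem 2 gives the optimal order of the mixing time. Neither requires smoothness or weak dependence.

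The expansion rests on estimates that are uniform in the number of states, and on a quadratic equation for the truncation error. The mixing proof follows the martingale method of Lu and Yau [9, 16]. Its main new ingredient is a covariance estimate that is uniform in the number of species. We also use the insertion method of Widom [15] and the perturbation argument of Holley and Stroock [7].

Section 2 introduces the model and its saddlepoint. Section 3 treats the conditional likelihood, and Section 4 the exchange algorithm. Section 5 discusses limitations. The proofs are in the Appendix.

### 1.1 Preliminaries and notation

Let $V$ be a finite set and $\Delta$ its probability simplex, with vertices $e_y$. For $z\in\mathbb C^V$ put $z_+=\sum_y z_y$. Measures carry the $\ell^1$ norm and functions the supremum norm. Matrices act on functions and carry the operator norm. We write $x_{s:t}=(x_s,\dots,x_t)$ and $\operatorname{Ent}_\mu f=\mu(f\log f)-\mu(f)\log\mu(f)$.

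The positive constants $C,c$, and those in $O(\cdot)$ and $\asymp$, depend only on $d$ and $B$ unless a subscript shows otherwise. They may change from line to line. In particular, they do not depend on $V$.

## 2 Minimum information Markov model

### 2.1 Conditional distribution

The model of order $d\ge1$ has the kernel
$$
\exp\{H(x_{t-d:t})+\kappa(x_{t-d+1:t})-\kappa(x_{t-d:t-1})-\delta(x_t)\},\qquad H=\theta^\top h .
$$
Index the observations as $x_{1-d},\dots,x_{n+d}$. For a permutation $\pi$ of $\{1,\dots,n\}$, put $x^\pi_t=x_{\pi(t)}$ for $1\le t\le n$, and leave the two boundary blocks fixed. Given these blocks and the unordered remainder, the ordering has distribution
$$
\mu(\pi)=\frac1{\mathcal Z}\exp\sum_{t=1}^{n+d}H(x^\pi_{t-d:t}). \tag{1}
$$
We call (1) a *conditional model of length $n$*. The conditional likelihood is $\mu(\mathrm{id})$.

**Assumption.** The finite set $V$ contains the observed values, and $|H|\le B$ on $V^{d+1}$.

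Ties are allowed, and the data need not come from the model. The assumption covers, for example, polynomial $h$ with bounded data of continuous, discrete or mixed type.

### 2.2 The kernel with a given marginal

For $s\in V^d$ and $y\in V$, write $sy=(s_2,\dots,s_d,y)$. Define
$$
(T_yf)(s)=e^{H(s,y)}f(sy),\qquad T_q=\sum_y q_yT_y .
$$
For nonzero $q\ge0$, let $\lambda(q)$ be the Perron eigenvalue of $T_q$. Let $v$ and $\nu$ be its right and left eigenvectors, with $\nu v=1$. Put
$$
\Pi=v\nu,\qquad S=(I-T_q/\lambda+\Pi)^{-1}-\Pi .
$$
Then $S$ commutes with $T_q$, and $S(I-T_q/\lambda)=I-\Pi$.

Given a nonzero $r\ge0$, consider the equations
$$
q_y=r_ye^{-\delta(y)},\qquad e^{\delta(y)}=\partial_y\lambda(q)=\nu T_yv\qquad(y\in V). \tag{2}
$$
Euler's identity gives $\lambda(q)=r_+$. For $r\in\Delta$, the kernel $w(y|s)=q_ye^{H(s,y)}v(sy)/v(s)$ has stationary marginal $r$. It is the minimum information Markov kernel of [12]. We write $\mathbb E_r$ for expectation under this stationary chain.

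**Definition 1.** At the solution of (2), set
$$
F(r)=\sum_y r_y\delta(y),\qquad
\Sigma_{xy}=1_{\{x=y\}}+q_y\frac{\partial_x\partial_y\lambda(q)}{\partial_x\lambda(q)},\qquad
D(r)=(\det\Sigma)^{-1/2}.
$$

For $r\in\Delta$, the matrix $\Sigma$ fixes constants. On centred functions in $L^2(r)$ it is the long-run covariance operator of the chain. We write $F_H$ when the dependence on $H$ matters.

**Proposition 1.** Equation (2) has a unique real solution. There is $\eta=\eta(d,B)>0$ such that $\delta,F,\Pi,S$ and $\log D$ extend to holomorphic functions, bounded by $C$, on
$$
\Omega=\{(r,H):\ \operatorname{dist}(r,\Delta)<\eta,\ \operatorname{dist}(H,[-B,B]^{V^{d+1}})<\eta\}.
$$
In the variable $r$, the function $F$ is homogeneous of degree one, and the others of degree zero. Moreover $\nabla_rF=\delta$, and $\partial_uF_{H+ug}(r)|_{u=0}=\mathbb E_r g$ for $r\in\Delta$.

By Cauchy's estimates, derivatives of each fixed order are also bounded at the real points, independently of $V$.

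## 3 Conditional likelihood

### 3.1 Saddlepoint expansion

Let $\hat r$ be the empirical distribution of $x_1,\dots,x_n$. The boundary blocks enter through
$$
s_0=x_{1-d:0},\qquad g_0=T_{x_{n+1}}\cdots T_{x_{n+d}}\mathbf 1,\qquad \beta=(\Pi(\hat r)g_0)(s_0).
$$

**Theorem 1.** Under the Assumption, for $1\le k\le cn$,
$$
\mathcal Z=n!\,\frac{e^{nF(\hat r)}\,\beta}{\sqrt{\det\Sigma(\hat r)}}
\Big(1+\sum_{j=1}^{k-1}\frac{b_j}{n^j}+R_k\Big),
\qquad |b_j|\le(Cj)^j,\quad |R_k|\le\Big(\frac{Ck}{n}\Big)^k .
$$
The coefficients $b_j$ depend only on $H$, $\hat r$ and the boundary blocks, and are computed by the recursion (8). The statement also holds for complex $H$ within distance $c$ of a real function bounded by $B$.

Taking $k$ to be a small multiple of $n$ gives relative error $O(e^{-cn})$. Taking $k=1$ shows that $\mathcal Z$ has no zeros in a fixed complex neighbourhood once $n\ge C$. Cauchy's estimates then give the following.

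**Corollary 1.** If $h$ is bounded and $\theta$ ranges over a bounded set, then as $n\to\infty$,
$$
\log\mu(\mathrm{id})=\sum_{t=1}^{n+d}\theta^\top h(x_{t-d:t})-nF(\hat r)+\tfrac12\log\det\Sigma(\hat r)-\log\beta-\log n!+O(n^{-1}).
$$
Each fixed derivative of the remainder in $\theta$ is also $O(n^{-1})$. The constants do not depend on the data.

Since $F(r)=\min_\delta\{\log\lambda(re^{-\delta})+r\cdot\delta\}$, the first two terms form the nonparametric profile log likelihood, apart from boundary terms and a constant. The determinant is the classical adjustment of [1]. Thus that adjustment keeps its accuracy here with $n-1$ nuisance parameters.

**Example 1 (First-order model).** Let $d=1$. Let $P$ be the transition matrix of $w$ on the support of $\hat r$, and put $P_0=P-\mathbf 1\hat r$. With adjoints taken in $L^2(\hat r)$, we have $\Sigma=(I-P_0)^{-1}+(I-P_0^*)^{-1}-I$. Hence
$$
D=\det(I-P_0)\big/\sqrt{\det(I-P_0P_0^*)} .
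$$
The leading approximation requires one matrix scaling and two determinants.

### 3.2 Deterministic evaluation

**Corollary 2.** Under the Assumption, for $0<\varepsilon<1/2$, a deterministic algorithm computes $\log\mathcal Z$ within $\varepsilon$ in $(n/\varepsilon)^{C}$ operations. Here real arithmetic, $\exp$, $\log$ and evaluation of $H$ have unit cost.

## 4 Exchange algorithm

The exchange algorithm [14, Algorithm 1] chooses two of the $n$ free positions uniformly. It swaps their entries with the Metropolis probability for (1). Each proposal needs only $O(d)$ evaluations of $H$. To avoid periodicity, we make proposals at the times of a rate-one Poisson process.

Let $\mu_t$ be the law of the permutation at time $t$. Let $t_{\rm mix}$ be the first time at which its total variation distance from $\mu$ is at most $1/4$ for every initial permutation. Write $f^{ij}$ for $f$ evaluated after swapping positions $i$ and $j$.

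**Theorem 2.** Under the Assumption, for $n\ge2$ and every $f>0$,
$$
\operatorname{Ent}_\mu f\le\frac Cn\sum_{i<j}\mu\big[(f^{ij}-f)(\log f^{ij}-\log f)\big]. \tag{3}
$$
From every initial permutation, $\mathrm{KL}(\mu_t\|\mu)\le Cn\log n\;e^{-t/(Cn)}$. The relaxation time is $\asymp n$, and
$$
\tfrac12 n\log n-Cn\le t_{\rm mix}\le Cn\log n .
$$

Thus bounded dependence changes the cost of shuffling by at most a constant factor. In equilibrium, an average over time $Mn$ has at most $C/M$ times the variance of one exact draw. This applies in particular to the moments used in Fisher scoring.

## 5 Concluding remarks

For fixed order and bounded dependence, conditional inference is tractable both by simulation and by deterministic calculation. The state space and its dimension enter only through $B$.

The results describe growth in $n$. Our constants are not optimized and deteriorate with $d$ and $B$. Gaussian autoregressions have unbounded dependence functions, so $B$ grows with the sample, and the theorems do not give the stated rates for them. We do not treat that case.

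## References

1. O. Barndorff-Nielsen and D. R. Cox. Edgeworth and saddle-point approximations with statistical applications. *J. R. Stat. Soc. B* 41, 1979.
2. A. Barvinok. Partition functions for dense instances of combinatorial enumeration problems. arXiv:1305.2533.
3. N. Cancrini, F. Martinelli and C. Roberto. The logarithmic Sobolev constant of Kawasaki dynamics under a mixing condition revisited. *Ann. Inst. H. Poincaré Probab. Statist.* 38, 2002.
4. P. Diaconis and M. Shahshahani. Generating a random permutation with random transpositions. *Z. Wahrsch. Verw. Gebiete* 57, 1981.
5. D. Duan, H. Lyu and W. Powell. Poisson contingency tables, Gibbs permutations, and entropic optimal transport. arXiv:2610.14616.
6. F. Gao and J. Quastel. Exponential decay of entropy in the random transposition and Bernoulli–Laplace models. *Ann. Appl. Probab.* 13, 2003.
7. R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.* 46, 1987.
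8. F. Joos and X. Xie. Counting tight Hamilton cycles in Dirac hypergraphs. arXiv:2604.14978.
9. S. L. Lu and H.-T. Yau. Spectral gap and logarithmic Sobolev inequality for Kawasaki and Glauber dynamics. *Comm. Math. Phys.* 156, 1993.
10. P. McCullagh. An asymptotic approximation for the permanent of a doubly stochastic matrix. *J. Stat. Comput. Simul.* 84, 2014.
11. S. Pal. Limiting partition function for the Mallows model: a conjecture and partial evidence. arXiv:2406.18855.
12. T. Sei. Constructing Markov chains with given dependence and marginal stationary distributions. arXiv:2407.17682.
13. T. Sei and K. Yano. Minimum information dependence modeling. *Bernoulli* 30, 2024.
14. I. Sukeda and T. Sei. Minimum information Markov model. arXiv:2601.06900.
15. B. Widom. Some topics in the theory of fluids. *J. Chem. Phys.* 39, 1963.
16. H.-T. Yau. Logarithmic Sobolev inequality for lattice gases with mixing conditions. *Comm. Math. Phys.* 181, 1996.
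17. Z. Yi. Diffuse Gaussian truncation for deterministic approximate counting. arXiv:2609.04079.

## A Proof of Proposition 1

**Perron theory.** Let $q\ge0$ with $q_+\asymp1$. Then $T_q^d(s,s')\asymp\prod_i q_{s'_i}$. Hence $\lambda\asymp1$, we may normalize $v\asymp1$, and $\partial_y\lambda=\nu T_yv\asymp1$.

Consider the stochastic matrix $P(s,s')=T_q(s,s')v(s')/(\lambda v(s))$. The rows of $P^d$ are comparable entrywise, so Doeblin's argument gives
$$
P^k(s,s')=(1+O(e^{-ck}))\,\nu(s')v(s')\qquad(k\ge d). \tag{4}
$$
Therefore $\|(T_q/\lambda)^k-\Pi\|\le Ce^{-ck}$. It follows that $S$ is bounded, as is the resolvent of $T_q$ on a circle of radius $c$ around $\lambda$. The matrix $T_q$ is locally $C$-Lipschitz in $(q,H)$. By the Riesz projection formula and the Neumann series, $\lambda,\Pi,S$ are bounded and holomorphic on a complex ball of radius $c$ around $(q,H)$.

**Existence and uniqueness.** The chain $P$ has one-letter marginal $r'_y=q_y\partial_y\lambda/\lambda\asymp q_y$. Let $\sigma^2(f)$ be the long-run variance of a function $f$ of one letter. Condition on all letters except those at multiples of $d+1$. The remaining letters are independent, each with law at least $cr'$. Hence $\sigma^2(f)\ge c\operatorname{Var}_{r'}f$, and
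$$
\partial_u^2\lambda(qe^{uf})|_{u=0}=\lambda\{\sigma^2(f)+(r'\cdot f)^2\}\ge c\sum_y q_yf(y)^2 . \tag{5}
$$

The map $\delta\mapsto\log\nabla\lambda(re^{-\delta})$ takes values in a fixed cube, so Brouwer's theorem gives a solution of (2). On the support of $r$, any solution is a critical point of $\lambda(re^{-\delta})+r\cdot\delta$, which is strictly convex by (5). Off the support, $\delta$ is then determined by (2). This proves uniqueness, and homogeneity follows.

**Holomorphy.** The derivative of $G(\delta;r,H)=\delta-\log\nabla\lambda(re^{-\delta})$ in $\delta$ is $\Sigma=I+Q$. At a solution with $r\in\Delta$ we have $|Q_{xy}|\le Cr_y$, and (5) says that $\Sigma\ge cI$ on $L^2(r)$. Thus
$$
\|f\|_\infty\le\|\Sigma f\|_\infty+C\|f\|_{L^2(r)}\le C\|\Sigma f\|_\infty .
$$
The function $G$ is bounded and holomorphic on a ball of radius $c$ around this solution. With $\Sigma$ frozen there, $\delta\mapsto\delta-\Sigma^{-1}G$ is therefore a contraction of a small ball, provided $r$ and $H$ move by less than a constant $\eta$. Its fixed point is holomorphic, and $\Sigma^{-1}$ stays bounded. These local solutions agree on overlaps, by real uniqueness and the identity theorem.

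Next,
$$
|d\log\det\Sigma|=|\operatorname{tr}(\Sigma^{-1}dQ)|\le\|\Sigma^{-1}\|\sum_y\max_x|dQ_{xy}|\le C(\|dr\|+\|dH\|).
$$
The set $\Omega$ is convex with bounded diameter, and $\Sigma=I$ at $H=0$. So $\log D$ is bounded.

Finally, differentiating $\lambda(re^{-\delta})=r_+$ in $r$ gives $\sum_y r_y\,d\delta(y)=0$, and hence $\nabla_rF=\delta$. Differentiating it in $H$ gives $\partial_uF_{H+ug}=\nu(\partial_uT_q)v=\mathbb E_rg$, where $q$ is held fixed in $\partial_uT_q$. ∎

## B Proof of Theorem 1

The proof has four steps. We (i) obtain the series for fixed $V$, (ii) bound its coefficients uniformly in $V$, (iii) show that the truncation error tends to zero uniformly, and (iv) improve this to exponential decay.

For a count vector $N\in\mathbb Z_{\ge0}^V$ with $N_+=n$, let $Z(N)$ be the average of $T_{y_1}\cdots T_{y_n}$ over all words with counts $N$. Then $\mathcal Z=n!\,(Z(n\hat r)g_0)(s_0)$.

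For arrays of matrices $X_n=(X(N))_{N_+=n}$, define
$$
|X_n|=\max_Ne^{-F(N)}\|X(N)\|,\qquad
(X_{n-m}*Y_m)(N)=\sum_M\operatorname{Hyp}(M|N)\,X(N-M)Y(M).
$$
Here $F(0)=0$, and $\operatorname{Hyp}(\cdot|N)$ is the law of the counts of $m$ letters drawn from $N$ without replacement. The product is associative, $Z_0=I$, and $Z_l*Z_m=Z_{l+m}$. Error terms for arrays refer to the norm $|\cdot|$.

### B.1 A fixed state space

**Lemma 1.** Fix $V$ and a real $H$. There are smooth matrix functions $a_j$ on $(0,\infty)^V$, homogeneous of degree $-j$, with $a_0=D\Pi$ and
$$
e^{-F(N)}Z(N)\sim\sum_{j\ge0}a_j(N)\qquad(n\to\infty).
$$
The expansion is uniform for $N/n$ in compact subsets of the interior of $\Delta$. Its constants may depend on $V$.

*Proof.* Put $r=N/n$ and take $q$ from (2). Then $\binom nN q^NZ(N)$ is the mean of $e^{-iN\cdot\phi}T^n_{qe^{i\phi}}$ over the torus, where one coordinate of $\phi$ is set to zero.

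For $\phi\ne0$ the spectral radius is below one. Indeed, equality in Wielandt's theorem would force the diagonal entries at the states $(y,\dots,y)$ to have a common phase. Near zero, the matrix power equals $\lambda^n\Pi$ up to an exponentially small term, and
$$
\log\lambda(qe^{i\phi})=ir\cdot\phi-\tfrac12\sigma^2(\phi)+O(\|\phi\|^3).
$$
Laplace's method gives $n^{-(|V|-1)/2}$ times a series in $1/n$ with smooth coefficients.

Divide by Stirling's series for $\binom nNr^N$, and use $q^N=r^Ne^{-F(N)}$. The two Gaussian factors correspond to the forms $\sigma^2$ and $\operatorname{Var}_r$ on functions modulo constants. Their ratio is $D$. ∎

### B.2 Uniform bounds on the coefficients

**Lemma 2.** The $a_j$ extend holomorphically to $\Omega$. For $j\ge1$, they satisfy $\|a_j\|\le(Cj)^j$ wherever $\operatorname{dist}(r,\Delta)<\eta/2$.

*Proof.* Define differential operators $L_i$ by
$$
(\mathcal L_\epsilon a)(r)=\sum_y\frac{r_y}{r_+}e^{\{F(r-\epsilon e_y)-F(r)\}/\epsilon}\,T_y\,a(r-\epsilon e_y)=\sum_{i\ge0}\epsilon^iL_ia(r).
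$$
In particular,
$$
L_0=T_q/r_+,\qquad L_1a=r_+^{-1}\sum_yq_yT_y\big(\tfrac12(\partial_y^2F)a-\partial_ya\big).
$$
Substituting Lemma 1 into $Z_n=Z_1*Z_{n-1}$ gives
$$
a_j=\sum_{i=0}^jL_ia_{j-i} \tag{6}
$$
at positive rational points, and so at all positive points. The case $j=1$ gives $\Pi L_1a_0=0$.

Let $b=\Pi a_j$, and write it as $a_0(b/D)$. Leibniz's rule, the identity $q_y\Pi T_y\Pi=r_y\Pi$ and Euler's identity give
$$
\Pi L_1b=-r_+^{-1}a_0\sum_yr_y\partial_y(b/D)=jb/r_+ . \tag{7}
$$
Put $u_j=(I-\Pi)a_j$. Apply $S$ to (6), and apply $\Pi$ to (6) with index $j+1$. Using (7), we get
$$
u_j=S\sum_{i=1}^jL_ia_{j-i},\qquad
\Pi a_j=-\frac{r_+}j\,\Pi\Big(L_1u_j+\sum_{i=2}^{j+1}L_ia_{j+1-i}\Big). \tag{8}
$$
This recursion provides the holomorphic extension.

For $0<\sigma<1$, let $\|\cdot\|_\sigma$ be the supremum over the part of $\Omega$ where $\operatorname{dist}(r,\Delta)<(1-\sigma)\eta$. If $|\epsilon|\le\eta(\sigma-\sigma')$, then $\|\mathcal L_\epsilon a\|_\sigma\le C\|a\|_{\sigma'}$. Apply Cauchy's estimate with $\sigma'=2j\sigma/(2j+1)$. Whenever $p\le2j$ and $\|a\|_\sigma\le A\sigma^{-p}$ for all $\sigma$, it gives
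$$
\|L_ia\|_\sigma\le A(Cj)^i\sigma^{-p-i}\qquad(i\ge1).
$$

Take $A=\sup\|a_0\|$, and suppose that $\|a_i\|_\sigma\le A(C_*i)^i\sigma^{-2i}$ for $i<j$. For large $C_*$, the sums in (8) are dominated by geometric series, and
$$
\|u_j\|_\sigma\le\frac C{C_*}A(C_*j)^j\sigma^{1-2j},\qquad
\|\Pi a_j\|_\sigma\le\frac C{C_*}A(C_*j)^j\sigma^{-2j}.
$$
The second bound uses the factor $1/j$ in (8). Since $C$ does not depend on $C_*$, the induction closes. ∎

Fix a small constant $c_0$, and define
$$
\Phi_0=I,\qquad \Phi_n(N)=e^{F(N)}\sum_{j\le c_0n}a_j(N),\qquad E_n=\Phi_n-Z_n .
$$
By Lemma 2, $|\Phi_n|\le C$ and
$$
\Big|\Phi_n-e^F\sum_{j<k}a_j\Big|\le(Ck/n)^k\qquad(1\le k\le c_0n). \tag{9}
$$

For $r\in\Delta$, the function $\sum_{j\le k}\epsilon^j(a_j-\mathcal L_\epsilon a_j)(r)$ is bounded by $C$ on $|\epsilon|\le c/(k+1)$. By (6), it vanishes to order $k+1$ at zero. Apply Schwarz's lemma with $k=\lfloor c_0n\rfloor$ and $\epsilon=1/n$. Changing $k$ by one adds only an exponentially small term, so
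$$
\varrho_n:=\Phi_n-Z_1*\Phi_{n-1}=O(e^{-cn}).
$$
Starting from $Z_n=Z_{n-1}*Z_1$, the same argument gives $\Phi_n-\Phi_{n-1}*Z_1=O(e^{-cn})$.

**Lemma 3.**

(a) Entrywise, $Z(N)\mathbf 1\asymp e^{F(N)}$. Moreover $|X*Y|\le C|X||Y|$.

(b) We have $E_n=\sum_{l=1}^nZ_{n-l}*\varrho_l$. For $m\le n$,
$$
E_n=Z_{n-m}*E_m+O(e^{-cm})=E_m*Z_{n-m}+O(e^{-cm}).
$$

(c) Let $\phi$ be a function of $L$ consecutive letters with $|\phi|\le1$, and let $\phi_t$ be its translates. In a conditional model,
$$
\mu\Big|\sum_t\phi_t-n\,\mathbb E_{\hat r}\phi\Big|\le C_L\sqrt n .
$$

*Proof.* (a) For $n\ge n_0(d,B)$, (9) gives $\Phi_n(N)\mathbf 1\asymp e^{F(N)}$. Hence $\Phi_n\mathbf 1=(1+O(e^{-cn}))(Z_1*\Phi_{n-1})\mathbf 1$ entrywise. Since $Z_1$ is nonnegative, iteration gives
$$
\Phi_n\mathbf 1\asymp(Z_{n-n_0}*\Phi_{n_0})\mathbf 1\asymp(Z_{n-n_0}*Z_{n_0})\mathbf 1=Z_n\mathbf 1 .
$$
Bounded $n$ is trivial. Applying this to $Z_{n-m}*Z_m=Z_n$ gives $\sum_M\operatorname{Hyp}(M|N)e^{F(N-M)+F(M)}\le Ce^{F(N)}$, which proves the product bound.

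(b) Telescope on the left or on the right, and use (a).

(c) Regard $H$ and $H+u\phi$ as dependence functions of order $\max(d,L)$. This changes neither $F_H$ nor $\mathbb E_{\hat r}$, and boundary terms contribute bounded factors. By (a) and Proposition 1, for $|u|\le1$,
$$
\log\mu\big(e^{u\sum_t\phi_t}\big)\le n\{F_{H+u\phi}(\hat r)-F_H(\hat r)\}+C_L\le nu\,\mathbb E_{\hat r}\phi+C_L(1+nu^2).
$$
Take $u=\pm n^{-1/2}$. ∎

Part (c) remains true, with an extra factor $A$, for any law whose density with respect to $\mu$ is at most $A$.

### B.3 Uniform convergence

**Lemma 4.** $|E_n|\to0$, uniformly in $V$ and $H$.

*Proof.* Put $r=N/n$. Fix a state $s$ and a vector $1\le g\le2$, and weight the orderings of $N$ by $(T_{y_1}\cdots T_{y_n}g)(s)$. Inserting a letter $y$ after position $t\le n-d$ multiplies the weight by $\phi(y_{t-d+1:t+d})$, where
$$
\phi(s',z_{1:d})=\frac{(T_yT_{z_1}\cdots T_{z_d}\mathbf 1)(s')}{(T_{z_1}\cdots T_{z_d}\mathbf 1)(s')}\asymp1,
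\qquad \mathbb E_r\phi=\nu T_yT_q^dv=e^{\delta(y)} .
$$
The other $d$ insertions contribute bounded factors. Averaging over the $n+1$ insertions and using Lemma 3(c) gives
$$
(Z(N+e_y)g)(s)=\{e^{\delta(y)}+O(n^{-1/2})\}\,(Z(N)g)(s).
$$
By linearity in $g$, we get $\|Z(N+e_y)-e^{\delta(y)}Z(N)\|\le Cn^{-1/2}e^{F(N)}$.

Write $\bar Z=e^{-F(N)}Z(N)$ and $\hat X_m(r)=\sum_M\binom mMq^MX(M)$. Sampling $m$ letters with and without replacement differ by $O(m^2/n)$ in total variation. Since $\delta$ is Lipschitz in $r$, repeated use of the last estimate gives
$$
e^{-F(N)}(Z_{n-m}*X_m)(N)=\bar Z\hat X_m(r)+O_m(n^{-1/2})|X_m| .
$$
With $X=Z_1$, this says $\bar Z(I-T_q)=O(n^{-1/2})$. Multiplying by $S$ gives $\bar Z=\bar Z\Pi+O(n^{-1/2})$. With $X=E_m$, Lemma 3(b) now yields
$$
e^{-F(N)}E_n(N)=\bar Z\,\Pi\hat E_m(r)+O(e^{-cm})+O_m(n^{-1/2}). \tag{10}
$$

Fix $V$ and a rational interior $r$, and let $n\to\infty$ with $nr$ integral. By Lemma 1, the left side of (10) tends to zero and $\bar Z\to D\Pi$. Therefore $\|\Pi\hat E_m(r)\|\le Ce^{-cm}$, with constants independent of $V$. By continuity this holds on all of $\Delta$.

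Substituting into (10) gives $|E_n|\le Ce^{-cm}+C_mn^{-1/2}$. Let $n$, and then $m$, tend to infinity. ∎

### B.4 Exponential convergence

Put $m=\lfloor n/2\rfloor$ and $W_n=\sum_{l=1}^m\Phi_{n-l}*\varrho_l$. By Lemma 3(b),
$$
E_n=W_n-\sum_{l=1}^mE_{n-l}*\varrho_l+O(e^{-cn})=W_n-E_{n-m}*E_m+O(e^{-cn}). \tag{11}
$$
The second equality uses $E_{n-l}=E_{n-m}*Z_{m-l}+O(e^{-cn})$.

**Lemma 5.** $|W_n|\le Ce^{-cn}$.

*Proof.* We show that $W_n$ has an expansion with uniform bounds, and then that its coefficients vanish.

Let $r\in\Delta$ and $1\le k\le c_0n/2$. For $M_+=l$, put
$$
p_\epsilon(M)=\binom lM\frac{\prod_y\prod_{i=0}^{M_y-1}(r_y-i\epsilon)}{\prod_{i=0}^{l-1}(1-i\epsilon)} .
$$
If $N=nr$, then $p_{1/n}=\operatorname{Hyp}(\cdot|N)$. Define
$$
f_l(\epsilon)=\sum_Mp_\epsilon(M)\,e^{\{F(r-\epsilon M)-F(r)\}/\epsilon}\sum_{j<k}\epsilon^ja_j(r-\epsilon M)\,\varrho_l(M).
$$
This function is holomorphic for $|\epsilon|\le\tau_l:=c_1/(l+k)$, where $c_1$ is a small constant. On this disc the sum over $j$ is bounded, and the exponent is $-\delta\cdot M+O(l^2|\epsilon|)$.

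By Lemma 3(a), $\|\varrho_l(M)\|\le Ce^{-cl}(Z(M)v)(s)$ for any state $s$. Writing the sum over $M$ as a sum over words, we obtain
$$
\|f_l(\epsilon)\|\le Ce^{-cl+Cl^2|\epsilon|}\sum_{y_{1:l}}\prod_{t=1}^l\big(r_{y_t}+|\epsilon|\,\#\{t'<t:y_{t'}=y_t\}\big)e^{-\delta(y_t)}\;(T_{y_1}\cdots T_{y_l}v)(s).
$$
Sum over the letters from last to first, using $T_qv=v$ and $T_yv\le Cv$. The sum is at most $(1+Cl|\epsilon|)^lv(s)$. So $\|f_l\|\le Ce^{-cl}$ on the disc, if $c_1$ is small enough.

Let $f_{l,i}(r)$ be the Taylor coefficients of $f_l$. For $i<k$ they do not depend on $k$. For every $l\ge1$,
$$
\Big\|1_{\{l\le m\}}e^{-F(N)}(\Phi_{n-l}*\varrho_l)(N)-\sum_{i<k}\frac{f_{l,i}}{n^i}\Big\|\le Ce^{-cl}\Big(\frac{C(l+k)}n\Big)^k .
$$
If $1/n\le\tau_l/2$, this follows from Taylor's theorem and (9). Otherwise bound the two terms separately, using $\|f_{l,i}\|\le Ce^{-cl}\tau_l^{-i}$.

Since $\sum_le^{-cl}(l+k)^k\le(Ck)^k$, summation gives
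$$
\Big\|e^{-F(N)}W_n(N)-\sum_{i<k}\frac{w_i(r)}{n^i}\Big\|\le\Big(\frac{Ck}n\Big)^k,\qquad w_i=\sum_{l\ge1}f_{l,i}. \tag{12}
$$
The series for $w_i$ converges uniformly, so $w_i$ is continuous on $\Delta$.

Now fix $V$, $k$ and a rational interior $r$, and use the first equality in (11). The terms with $l>\sqrt n$ total $O(e^{-c\sqrt n})$. In all the other terms, $E$ is evaluated in directions that converge to $r$. Lemma 1 and (9) thus show that $e^{-F(N)}W_n(N)$ decays faster than every power of $n$.

Hence each $w_i$ vanishes at $r$, and by continuity on all of $\Delta$. Take $k$ to be a small multiple of $n$ in (12). ∎

By (11) and Lemma 5, there is a constant $C_1$ such that $z_n=C_1|E_n|$ satisfies
$$
z_n\le z_{\lfloor n/2\rfloor}\,z_{\lceil n/2\rceil}+Ce^{-cn}.
$$
By Lemma 4, choose $n_1=n_1(d,B)$ so that $z_n\le e^{-2}/2$ and $Ce^{-cn}\le e^{-n/n_1}/4$ for all $n\ge n_1$. Then $z_n\le e^{-n/n_1}/2$ for $n_1\le n\le2n_1$, and by induction for all $n\ge n_1$. Thus $|E_n|\le Ce^{-cn}$.

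For complex dependence functions, apply the preceding argument with $B+1$ in place of $B$. Consider $H+\zeta G$, where $G$ is real with $\|G\|=1$, and $\zeta$ lies in a half-disc of radius $c$ over the real axis. The holomorphic function $e^{-F(N)}E_n(N)$ is bounded by $Ce^{Cn}$ there, and by $Ce^{-cn}$ on the real diameter. The curved boundary has harmonic measure $O(|\zeta|)$ as seen from $\zeta$. By the two-constants theorem, the function is $O(e^{-cn})$ on a smaller half-disc of fixed radius.

Finally, $|D\beta|\asymp1$ on this neighbourhood. Put $b_j=(a_j(\hat r)g_0)(s_0)/(D\beta)$. Since $e^{-cn}\le(k/(cn))^k$, Theorem 1 follows from (9). ∎

## C Proof of Corollary 2

Take $V$ to be the set of observed values. It suffices to obtain error $C\varepsilon$. If $n\le C$ or $\varepsilon<e^{-cn}$, evaluate $Z_n=Z_1*Z_{n-1}$ exactly over the at most $2^n$ count vectors below $n\hat r$.

Otherwise let $k$ be the least positive integer with $(k/n)^{k/2}\le\varepsilon$. For suitable constants, $k/n$ is so small that $|R_k|\le\varepsilon$. Minimality gives $(n/k)^k\le n\varepsilon^{-2}$.

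By (8), the coefficients $b_j$ with $j<k$ are determined by Taylor polynomials of degree $O(k)$ of $F,D,\Pi,S$. Each entry has $\binom{|V|+O(k)}{O(k)}\le(n/\varepsilon)^C$ coefficients. The eigenvector equations and (2) are systems of size $n^{O(1)}$, with invertible Jacobians once the eigenvectors are normalized. Given an exact solution at the base point, these polynomials are therefore computed degree by degree in $(n/\varepsilon)^C$ operations.

It remains to produce an exact solution at a nearby base point. Minimize $\lambda(\hat re^{-\delta})+\hat r\cdot\delta$ over the cube of Appendix A. By (5), its Hessian on the support of $\hat r$ lies between $(c/n)I$ and $CI$. Projected gradient descent and power iteration thus give approximations $q'$ and $v'$ with error $O(\varepsilon/n)$ at polynomial cost. Set
$$
H'(s,y)=H(s,y)-\log\frac{(T_{q'}v')(s)}{v'(s)} .
$$
For $H'$, the vector $v'$ is an exact eigenvector with eigenvalue one. A linear system gives $\nu'$, and (2) then holds exactly for $r'_y=q'_y\nu'T'_yv'$.

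The point $(r',H')$ is within $O(\varepsilon/n)$ of $(\hat r,H)$. By Proposition 1 and Lemma 2, the logarithm of the truncated expansion is $O(n)$-Lipschitz. So it suffices to evaluate it at $(r',H')$. ∎

## D Proof of Theorem 2

Replace each observation by its index, so that all letters are distinct. Consider a conditional model $\mu$ of length $m$, with letters $y_1,\dots,y_m$. Conditioning on the letters outside an interval gives another conditional model. A swap changes the weight by a bounded factor. Hence the letter at a given position has a law comparable to the uniform law on the available letters, even after other positions have been fixed.

For $f>0$ put
$$
\mathcal D_{ij}=\mu\big[(\sqrt{f^{ij}}-\sqrt f)^2\big],\qquad
\mathcal J_{ij}=\mu\big[(f^{ij}-f)(\log f^{ij}-\log f)\big]\ge4\mathcal D_{ij}.
$$
We write $\mathcal D[a]$ for a sum $\sum\alpha_{ij}\mathcal D_{ij}$ with $\alpha_{ij}\ge0$ and $\sum\alpha_{ij}\le a$. The coefficients may depend on the length and on the chosen constants, but not on any function or letter. Such bounds can therefore be averaged over a conditioning.

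### D.1 A covariance estimate

We need one elementary fact. Suppose that $\Psi:\Delta\to\mathbb R$ has first and second derivatives bounded by $A$. Let $\xi_1,\dots,\xi_J\in\Delta$ be random, each with mean $r$, and let $\bar\xi$ be their average. Suppose that they are either independent, or the point masses at consecutive letters of the stationary chain with marginal $r$. Then
$$
|\mathbb E\Psi(\bar\xi)-\Psi(r)|\le CAJ^{-1/2}. \tag{13}
$$
To see this, replace $\xi_J,\xi_{J-1},\dots$ successively by $r$. In the linear term for $\xi_t$, also replace the preceding $k$ variables by $r$ inside the derivative. By (4), each step costs at most $CA(k/J+e^{-ck})/J$. Take $k=\lceil\sqrt J\rceil$.

**Lemma 6.** For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ with the following property. If $m\ge C_\varepsilon$, $|g|\le1$ and $G=\sum_{j=1}^mg(y_{j-d:j+d})$, then
$$
\operatorname{Cov}_\mu(f,G)^2\le\mu(f)\big\{m^2\,\mathcal D[C_\varepsilon]+\varepsilon m\operatorname{Ent}_\mu f\big\}.
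$$

*Proof.* Normalize $\mu(f)=1$, and let $r$ be the empirical marginal. Let $\mu_u\propto e^{uG}\mu$. Regard $H_u=H+ug$ as a dependence function of order $2d$, and put $\Lambda(u)=F_{H_u}(r)-F_H(r)$. We will choose integers $L$, $J$ and $\ell$, in this order, depending only on $\varepsilon,d,B$.

Cut the positions into blocks of length $\ell$. Partition the blocks uniformly at random into groups of $J$, leaving $O(J\ell)$ positions over. Freeze the leftover positions, and the first and last $2d$ positions of each block. Let $\mathcal G$ record the frozen letters and the set of free letters of each group. Given $\mathcal G$, the groups are independent under every $\mu_u$. Write $\operatorname{Av}$ for the average over groupings.

*Step 1: the groups carry almost all the variance.* We claim that, at every ordering and for all $|u|\le1/\varepsilon$,
$$
\operatorname{Av}\operatorname{Var}_{\mu_u}(G\mid\mathcal G)\ge m\{\Lambda''(u)-\varepsilon\}. \tag{14}
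$$
In this step $\mathbb E_{r'}$ refers to the dependence function $H_u$.

For a word of length $L+4d$, reorder its middle $L$ letters according to the conditional model for $H_u$. Let $(L+2d)\psi$ be the resulting variance of the sum of $g$ over the word. Thus $\psi$ is a function of the word. By Theorem 1 and Cauchy's estimates,
$$
\psi=\partial_u^2F_{H_u}(\text{empirical law of the middle letters})+O_\varepsilon(1/L).
$$
So (13) gives $\mathbb E_r\psi=\Lambda''(u)+O_\varepsilon(L^{-1/2})$.

Fix an offset modulo $L+2d$. Take all intervals of $L$ free positions that start at this offset. Condition further on the letters outside these intervals and on the set of letters in each. The intervals are then independent. The law of total variance, averaged over offsets, gives
$$
\operatorname{Var}_{\mu_u}(G\mid\mathcal G)\ge\mu_u\Big(\sum_t\psi_t\,\Big|\,\mathcal G\Big),
$$
where $t$ runs over all intervals of $L$ free positions.

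Concatenate the free letters of a group $\Gamma$, and let $r_\Gamma$ be their empirical law. Their conditional distribution is within a factor $C_{\varepsilon,J}$ of a conditional model for $H_u$. By Lemma 3(c), the group contributes $J\ell\,\mathbb E_{r_\Gamma}\psi+O_{\varepsilon,L,J}(\sqrt\ell)$ to the last display.

The law $r_\Gamma$ is within $O(1/\ell)$ of the average of $J$ block empirical laws. Under $\operatorname{Av}$, these blocks can be coupled with independent uniform blocks, except with probability $O(J^2\ell/m)$. The mean block law is $r+O(\ell/m)$. By Proposition 1, the map $r'\mapsto\mathbb E_{r'}\psi$ has first and second derivatives bounded by $C_{\varepsilon,L}$. Applying (13) again, the left side of (14), divided by $m$, is at least
$$
\Lambda''(u)-O_\varepsilon(L^{-1/2})-O_{\varepsilon,L}(J^{-1/2})-O_{\varepsilon,L,J}(\ell^{-1/2})-O_{\varepsilon,L,J,\ell}(m^{-1}).
$$
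This proves (14).

*Step 2: the conditional mean is concentrated.* Put $\tilde G=\operatorname{Av}\mu(G\mid\mathcal G)$. The second derivative of $u\mapsto\log\mu(e^{uG}\mid\mathcal G)$ is the variance in (14). Integrating twice gives, for $|u|\le1/\varepsilon$,
$$
\operatorname{Av}\log\mu(e^{uG}\mid\mathcal G)\ge u\tilde G+m\{\Lambda(u)-u\Lambda'(0)-\varepsilon u^2/2\}.
$$
By Jensen's inequality, the exponential of the left side has $\mu$-mean at most $\mu(e^{uG})$.

Lemma 3(a) gives $\log\mu(e^{uG})\le m\Lambda(u)+C$ for $|u|\le1$. For $1\le|u|\le1/\varepsilon$, the constant depends on $\varepsilon$, but it is at most $\varepsilon mu^2$ when $m$ is large. Therefore
$$
\mu\big(e^{u(\tilde G-m\Lambda'(0))}\big)\le Ce^{2\varepsilon mu^2}.
$$
This also holds for $|u|>1/\varepsilon$, because $|\tilde G-m\Lambda'(0)|\le2m$. The constant $C$ does not depend on $\varepsilon$.

By the equivalent characterizations of sub-Gaussian variables, $\log\mu(e^{u(\tilde G-\mu\tilde G)})\le C\varepsilon mu^2$ for all $u$. The entropy inequality $\mu(fX)\le\operatorname{Ent}_\mu f+\log\mu(e^X)$, optimized over $u$, gives
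$$
\operatorname{Cov}_\mu(f,\tilde G)^2\le C\varepsilon m\operatorname{Ent}_\mu f .
$$

*Step 3: the remainder is controlled by swaps.* For a fixed grouping, write $G-\mu(G\mid\mathcal G)=\sum_\Gamma X_\Gamma$, where $X_\Gamma$ collects the centred terms that meet the free positions of $\Gamma$. We have $|X_\Gamma|\le2J\ell$, and $X_\Gamma$ has mean zero given the letters outside those positions.

Let $a_\Gamma$ be the conditional mean of $\sqrt f$ given those letters. Then
$$
\mu(fX_\Gamma)^2=\mu\big((f-a_\Gamma^2)X_\Gamma\big)^2\le C_\varepsilon\,\mu\big[(\sqrt f-a_\Gamma)^2\big]\le C_\varepsilon\sum_{i,j\in\Gamma}\mathcal D_{ij}.
$$
The last step is a Poincaré inequality on at most $(J\ell)!$ orderings, each with probability at least $1/C_\varepsilon$.

Summing over groups with the Cauchy–Schwarz inequality, and then averaging, gives $\operatorname{Cov}_\mu(f,G-\tilde G)^2\le m^2\mathcal D[C_\varepsilon]$. Combine this with Step 2 and rescale $\varepsilon$. ∎

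### D.2 Revealing one letter

**Lemma 7.** There are $k$ and $m_0$, depending only on $d,B$, with the following property. For $m\ge m_0$ and any $A\subset\{2,\dots,m\}$ with $|A|\ge m/3$,
$$
\operatorname{Ent}\mu(f|y_1)\le\frac Cm\sum_{j\in A}\mathcal J_{1j}+\mathcal D[C]
+\frac{\operatorname{Ent}\mu(f|y_{1:k+d})}{4(k+d)}+\frac{\operatorname{Ent}f}{4m}.
$$
Here all entropies are with respect to $\mu$.

*Proof.* Normalize $\mu(f)=1$. Put $p_y=\mu(y_1=y)\asymp1/m$ and $f_y=\mu(f|y_1=y)$.

*Step 1: reduction to square roots.* Let $u_y=|A|^{-1}\sum_{j\in A}\mu(f^{1j}|y_1=y)$. A change of variables gives
$$
u_y\le C\sum_j\mu(f1_{\{y_j=y\}})\le C .
$$
For $0<u\le C$ and $a>0$,
$$
a\log a-a+1\le C'\{(a-u)\log(a/u)+(\sqrt a-1)^2\},
$$
since the first term suffices for large $a$ and the second for bounded $a$. The function $(a-u)\log(a/u)$ is jointly convex. Hence
$$
\operatorname{Ent}\mu(f|y_1)\le\frac Cm\sum_{j\in A}\mathcal J_{1j}+C\sum_yp_y(\sqrt{f_y}-1)^2 . \tag{15}
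$$

*Step 2: separating the first letters from the rest.* Put $W=y_{1:k}$ and $Y=y_{k+1:k+d}$. Let $f_{WY}$ and $f_Y$ be the corresponding conditional means of $f$, and put $\bar f_y=\mu(f_Y|y_1=y)$. Joint convexity of $(\sqrt a-\sqrt b)^2$ gives
$$
\sum_yp_y\Big(\sqrt{f_y}-\sqrt{\bar f_y}\Big)^2\le\mu\big[(\sqrt{f_{WY}}-\sqrt{f_Y})^2\big]\le2\,\mu\big[\operatorname{Var}(\sqrt{f_{WY}}\mid Y)\big]. \tag{16}
$$

Let $N$ be the count vector of the $m$ letters. The probability of a prefix $z_{1:l}$ of distinct letters is
$$
\frac{(m-l)!}{m!}\,\frac{(T_{z_1}\cdots T_{z_l}Z(N-\sum_ie_{z_i})g_0)(s_0)}{(Z(N)g_0)(s_0)} .
$$
By Theorem 1 and Proposition 1, this is $1+O_l(1/m)$ times its probability under the kernel $w$ started at $s_0$. Every available letter has transition probability $\asymp1/m$ under $w$. So, when we sum over the middle letters, words with repetitions have relative weight $O_l(1/m)$.

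By (4), the ratio $\gamma_y(Y)=\mu(Y|y_1=y)/\mu(Y)$ therefore equals $1+O(e^{-ck})+O_k(1/m)$ when $y$ is not in $Y$. It is zero otherwise. For large $m$ and every $Y$, this gives $\sum_yp_y(\gamma_y(Y)-1)^2\le Ce^{-ck}$.

Now $\bar f_y-1=\mu[(\sqrt{f_Y}-1)(\sqrt{f_Y}+1)(\gamma_y-1)]$. The Cauchy–Schwarz inequality yields
$$
\sum_yp_y\Big(\sqrt{\bar f_y}-1\Big)^2\le Ce^{-ck}\mu\big[(\sqrt{f_Y}-1)^2\big]\le Ce^{-ck}\operatorname{Ent}f_{WY}.
$$
Fix $k$ so large that the resulting contribution to (15) is at most $\operatorname{Ent}f_{WY}/(4(k+d))$.

*Step 3: the right side of (16).* Given $Y$, the law of $W$ is within a factor $C^k$ of the uniform law on $k$-tuples of distinct available letters. Join two such tuples through a uniformly chosen third tuple disjoint from both, changing one coordinate at a time. This path comparison bounds the right side of (16) by
$$
C\sum_{i=1}^k\mu\big[\operatorname{Var}(\sqrt{f_{WY}}\mid W_{-i},Y)\big].
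$$

Fix $i$, and let $\mu'$ be the conditional law given $W_{-i}$ and $Y$. Put $\mu'_y=\mu'(\cdot|y_i=y)$ and $p'_y=\mu'(y_i=y)\asymp1/m$. Let $\sigma_y$ swap the letter $y$ into position $i$.

No window of length $d+1$ contains both $i$ and a position $j>k+d$. Hence, on $\{y_i=y\}$, swapping $i$ and $j$ multiplies the weight by $g(y_{j-d:j+d})$, for a function $0<g\le C$ that does not depend on $j$. With $G=\sum_{j>k+d}g(y_{j-d:j+d})$, a change of variables gives
$$
\mu'(f\circ\sigma_y)=p'_y\,\mu'_y\big(f(1+G)\big).
$$
The case $f=1$ shows that $p'_y\mu'_y(1+G)=1$. Therefore $\mu'(f\circ\sigma_y)-\mu'_y(f)=p'_y\operatorname{Cov}_{\mu'_y}(f,G)$.

Each $\mu'_y$ is a conditional model of length $m-k-d$. By Lemma 6,
$$
\Big(\sqrt{\mu'(f\circ\sigma_y)}-\sqrt{\mu'_y(f)}\Big)^2\le\mathcal D[C_\varepsilon]+\frac{C\varepsilon}m\operatorname{Ent}_{\mu'_y}f,
$$
with $\mathcal D$ computed under $\mu'_y$. Also, by convexity,
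$$
\sum_yp'_y\Big(\sqrt{\mu'(f\circ\sigma_y)}-\sqrt{\mu'(f)}\Big)^2\le\frac Cm\sum_{j>k+d}\mu'\big[(\sqrt{f^{ij}}-\sqrt f)^2\big].
$$
Together these bound the variance of $\sqrt{\mu'_y(f)}$ under $p'$.

Average over the conditioning, which does not increase the entropy term beyond $\operatorname{Ent}f$. The right side of (16) is then at most $\mathcal D[C_\varepsilon]+C\varepsilon m^{-1}\operatorname{Ent}f$. Choose $\varepsilon$ small and then $m_0$ large. ∎

### D.3 Completion of the proof

Return to length $n$, and split the positions into halves of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Let $I_m$ be the interval with $\lfloor m/2\rfloor$ positions in the left half and $\lceil m/2\rceil$ in the right half. Let $K_m$ be the mean conditional entropy of $f$ given the letters outside $I_m$. Then $K_m$ increases to $K_n=\operatorname{Ent}_\mu f$.

Call a nonnegative combination of the $\mathcal D_{ij}$ and $\mathcal J_{ij}$ *admissible* if its coefficients do not depend on $f$, and $\mathcal J_{ij}$ occurs only for $i,j$ in opposite halves. Its *weight* is the sum of its coefficients.

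Take $m_0\ge2(k+d)$. For $m\le m_0$, the logarithmic Sobolev inequality on a state space of bounded size gives $K_m\le\mathcal D[C]$.

For $m>m_0$, apply Lemma 7 at the endpoint $I_m\setminus I_{m-1}$, reversing time if necessary. Take $A$ to be the part of $I_m$ in the opposite half. The chain rule for entropy gives
$$
K_m-K_{m-1}\le U_m+\frac{K_m-K_{m-2(k+d)}}{4(k+d)}+\frac{K_m}{4m},
$$
where $U_m$ is admissible of weight at most $C$. Summed over $m_0<m\le M$, the middle terms total at most $K_M/2$. Thus, for every $M\le n$,
$$
K_M\le U'_M+\frac12\sum_{m=1}^M\frac{K_m}m,
$$
where $U'_M$ is admissible of weight at most $C_2M$.

By induction, $K_M$ is bounded by an admissible combination of weight at most $2C_2M$. Indeed, after moving the term $m=M$ to the left, the weight on the right is at most $C_2M+C_2(M-1)=2C_2M(1-\frac1{2M})$. In particular, $\operatorname{Ent}_\mu f$ is bounded by an admissible combination of weight $Cn$.

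It remains to spread this weight evenly. Rotate the two halves cyclically by arbitrary amounts. This changes only $O(d)$ of the windows in (1), so the image of $\mu$ has density $\asymp1$ with respect to $\mu$. Recall that
$$
\operatorname{Ent}_\mu f=\inf_{a>0}\mu\big(f\log(f/a)-f+a\big),
$$
where the integrand is nonnegative. As in [7], our inequality therefore remains valid with rotated indices, at the cost of a constant factor.

Average over the two rotations. Each $\mathcal J_{ij}$ then has coefficient at most $C/n$. For each $i$, the coefficients of the $\mathcal D_{ij}$ total at most $C$. The identity $(ij)=(il)(jl)(il)$ gives $\mathcal D_{ij}\le C(\mathcal D_{il}+\mathcal D_{jl})$. Averaging over $l$ and using $4\mathcal D_{ij}\le\mathcal J_{ij}$ proves (3).

**Upper bounds.** Acceptance probabilities are at least $c$, so (3) gives
$$
\frac d{dt}\mathrm{KL}(\mu_t\|\mu)\le-\frac{\mathrm{KL}(\mu_t\|\mu)}{Cn}.
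$$
The initial divergence is at most $\log n!+Cn$. Pinsker's inequality gives $t_{\rm mix}\le Cn\log n$. Linearizing (3) at $f=1$ shows that the relaxation time is at most $Cn$.

**Lower bounds.** The test function $1_{\{\pi(1)=1\}}$ has variance $\asymp1/n$ and Dirichlet form $O(n^{-2})$. So the relaxation time is at least $cn$.

At time $t=\frac12n\log n-an$, the number of positions never proposed has mean $e^{2a}$ and variance at most $e^{2a}+O(e^{4a}\log n/n)$. These positions still hold their initial letters. Under $\mu$, the expected number of positions holding their initial letters is at most $C$. For a large constant $a$ and large $n$, the inequalities of Chebyshev and Markov show that the total variation distance exceeds $1/4$. Hence $t_{\rm mix}\ge\frac12n\log n-Cn$. ∎
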